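# Which Consensus Does FedCBO Keep? Ergodicity and Selection of Minima in Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustered federated learning, agents from unknown groups exchange models in order to minimize one loss function per group. The FedCBO particle system of Carrillo, García Trillos, Li and Zhu does this through Gibbs-weighted averaging, and its mean-field limit brings every group close to its global minimizer in finite time. We ask where a finite population ends up if the system is left running. For generic non-convex losses with weight decay and large inverse temperature $\alpha$, we show that the presence of a second group makes the system ergodic, although it has no additive noise. We compute the large deviations of the invariant measure as $\alpha\to\infty$. It concentrates on the tuples of critical points that maximize $\min_k p_k\min_{l\ne k}(L_k(x_l)-L_k(x_k))$, where $p_k$ is the zero of a moment Lyapunov function. The same quantity is the Arrhenius exponent of the lifetime of a group consensus. In the long run, FedCBO therefore favors models that the other groups reject, and these need not be global minimizers. The effect persists for arbitrarily large populations. A single additional agent that follows the protocol can lead an entire cluster into any prescribed local minimum.

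## 1. Introduction

Federated learning trains models on data that remain with their owners. When the owners form groups with different data distributions, each group needs its own model. Clustered federated learning (CFL) seeks these models without knowing the groups [11, 16]. Formally, $N$ agents are partitioned into clusters $S_1,\dots,S_K$, and the agents of $S_k$ wish to minimize a loss $L_k:\mathbb R^d\to\mathbb R$.

Carrillo, García Trillos, Li and Zhu [6] proposed an approach based on consensus-based optimization (CBO) [15]. In their system, FedCBO, an agent of cluster $k$ follows its own gradient. It is also attracted to an average of *all* models, in which the model $\theta$ has weight $e^{-\alpha L_k(\theta)}$. They prove that the mean-field dynamics reaches any prescribed neighborhood of the global minimizers when $\alpha$ is large. In that analysis the other clusters are harmless, since their weights are exponentially small.

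These weights are never zero, however. An isolated cluster can stop forever at any critical point of its loss, because its drift and noise both vanish there. A second cluster displaces its consensus point slightly and so keeps its noise alive. This suggests a question:

> *Do the clusters act as heat baths for one another, and if so, which objective does the resulting annealing optimize?*

We answer both parts. The heuristic behind the answer is as follows. Suppose that each cluster $k$ sits at a critical point $x_k$ of $L_k$, and that the best foreign model is worse for it by $g_k>0$. Its consensus point is then displaced by $\varepsilon_k\approx e^{-\alpha g_k}$. Multiplicative noise amplifies such a displacement to order one at a rate $\varepsilon_k^{p_k}$, for some exponent $p_k$. Once one cluster moves, it can dislodge all the others. The configuration should therefore survive for a time $\exp(\alpha\min_k p_kg_k)$, and the longest-lived configuration should prevail.

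### 1.1. Contributions and related works

#### 1.1.1. Contributions

**(1)** We prove that the finite FedCBO system is ergodic for large $\alpha$, and we identify the large deviations of its invariant measure (Theorem 2.1). The number $K\ge2$ of clusters and their sizes are arbitrary.

**(2)** We determine the exponential order of the lifetime of each group consensus, and we locate the system at exponentially large times from every initial condition (Theorem 2.2).

**(3)** We show that the exponents $p_k$ are bounded uniformly in the population size, and we compute their large-population limits (Theorem 2.3). As a consequence, adding agents does not restore the selection of global minimizers (Section 2.3).

#### 1.1.2. Related work in CFL and CBO

The analysis in [6] follows the finite-horizon mean-field approach of [7]. The authors of [6] list both the later behavior and a direct study of the finite system as open. A variant designed to resist malicious agents appears in [9].

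For a single objective, almost sure consensus of the finite system is proved in [10], and for a decentralized scheme in [4]. Long-time guarantees for modified dynamics are obtained in [5, 13]. We know of no earlier result on the invariant measure of FedCBO or on the minima that it selects.

#### 1.1.3. Related work in metastability

Our local analysis uses the moment Lyapunov theory of [1]. The principle that a zero of the moment Lyapunov function governs power laws near an invariant set is found in Baxendale and Stroock [3].

The closest work is that of Freidlin and Koralov [8]. They take a diffusion that is non-degenerate away from finitely many invariant points or surfaces, and add a non-degenerate noise of size $\varepsilon$. They obtain a hierarchy of time scales $\varepsilon^{-\gamma}$. We borrow the use of homogeneous test functions from these works.

The theorems of [8] do not apply to FedCBO. Here the small noise is generated by the interaction, and its exponential order depends on the cluster and the configuration. The diffusion matrix also degenerates away from the metastable states, and the coefficients become discontinuous as $\alpha\to\infty$. Our main new estimate, Proposition 4.2, shows that noise nevertheless spreads from one agent to the whole population at subexponential cost.

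The long-run distribution of stochastic gradient descent is studied by large deviations in [2].

### 1.2. Notation

We write $[N]=\{1,\dots,N\}$, and $B_r(x)$ for an open Euclidean ball. The hitting time of a closed set $A$ is $\tau_A$. Constants $c,C>0$ may change from line to line. They may depend on the losses, the cluster sizes and other fixed quantities, but never on $\alpha$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\alpha\to\infty$, and estimates are understood for large $\alpha$.

### 1.3. Organization of the paper

Section 2 contains the model, the results and two examples. Section 3 estimates exit times from a group consensus, and Section 4 shows how noise spreads between clusters. Theorems 2.1 and 2.2 are proved in Section 5, and Theorem 2.3 in Section 6. Section 7 concludes. Auxiliary lemmas are in the appendices.

## 2. FedCBO on an infinite time horizon

### 2.1. Model formulation

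Let $N_k=|S_k|\ge1$, and let $k(i)$ be the cluster of agent $i$. Given $\lambda_1,\lambda_2,\sigma_1,\sigma_2>0$, the system of [6] reads, for $i\in S_k$,

$$
d\theta^i=-\lambda_1(\theta^i-m^k)\,dt-\lambda_2\nabla L_k(\theta^i)\,dt+\sigma_1|\theta^i-m^k|\,dB^i+\sigma_2|\nabla L_k(\theta^i)|\,d\widetilde B^i. \tag{2.1}
$$

The $d$-dimensional Brownian motions are independent, and

$$
m^k=\sum_{j=1}^N w^k_j\theta^j,\qquad w^k_j=\frac{e^{-\alpha L_k(\theta^j)}}{\sum_{j'=1}^N e^{-\alpha L_k(\theta^{j'})}}.
$$

Let $b_i$ be the drift in (2.1), and set $s_i^2=\sigma_1^2|\theta^i-m^k|^2+\sigma_2^2|\nabla L_k(\theta^i)|^2$. The functions $b_i$ and $s_i$ are locally Lipschitz with linear growth. Hence $\boldsymbol\theta=(\theta^1,\dots,\theta^N)$ is a well-defined Feller process, with semigroup $P_t$ and generator

$$
\mathcal L=\sum_i\big(b_i\cdot\nabla_i+\tfrac12s_i^2\Delta_i\big).
$$

We work with the equation $d\theta^i=b_i\,dt+s_i\,dB^i$, whose solution has the same law.

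Consider a cluster of $n$ agents near a critical point with invertible Hessian $H$. Linearizing and ignoring the other clusters gives the following operator in the variables $Z=(z_1,\dots,z_n)\in\mathbb R^{nd}$:

$$
\mathcal A_n=\sum_{i=1}^n\Big[-\big(\lambda_1(z_i-\bar z)+\lambda_2Hz_i\big)\cdot\nabla_i+\tfrac12\big(\sigma_1^2|z_i-\bar z|^2+\sigma_2^2|Hz_i|^2\big)\Delta_i\Big],
$$

where $\bar z=\frac1n\sum_i z_i$. For the diffusion $Z_t$ generated by $\mathcal A_n$ with $Z_0\neq0$, define

$$
\Lambda_n(p)=\lim_{t\to\infty}\frac1t\log\mathbb E|Z_t|^p,\qquad p_n(H)=\sup\{p\ge0:\Lambda_n(p)\le0\}.
$$

These quantities are well defined and finite by Lemma B.2. We define $\Lambda_\infty$ and $p_\infty(H)$ in the same way from the one-particle operator

$$
\mathcal A_\infty=-(\lambda_1z+\lambda_2Hz)\cdot\nabla+\tfrac12\big(\sigma_1^2|z|^2+\sigma_2^2|Hz|^2\big)\Delta .
$$

### 2.2. Main theoretical results

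The following assumptions are in force throughout.

**Assumption 1.** We have $d\ge2$ and $K\ge2$. For some $\mu>0$, each loss has the form $L_k(\theta)=\frac\mu2|\theta|^2+\ell_k(\theta)$, where $\ell_k\in C^2$ has bounded gradient and Hessian. Moreover, $d\sigma_1^2\le\lambda_1$ and $d\sigma_2^2\mu<2\lambda_2$.

Thus we take losses with bounded Lipschitz gradients, as in [6], and add weight decay to confine the particles. Let $\mathcal C_k$ be the set of critical points of $L_k$, and let $\mathcal C=\bigcup_k\mathcal C_k$.

**Assumption 2.** All critical points are non-degenerate, the sets $\mathcal C_k$ are pairwise disjoint, and each $L_k$ is injective on $\mathcal C$.

This is a genericity condition. The two assumptions imply that $\mathcal C$ is finite and that each $L_k$ has a unique global minimizer $\theta_k^*$.

**Definition 2.1.** A *trap* is a tuple $\mathbf x=(x_1,\dots,x_K)\in\mathcal C_1\times\dots\times\mathcal C_K$ for which all the gaps

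$$
g_k(\mathbf x)=\min_{l\ne k}L_k(x_l)-L_k(x_k)
$$

are positive. Its *depth* is

$$
W(\mathbf x)=\min_{k\in[K]}\;p_{N_k}\big(\nabla^2L_k(x_k)\big)\,g_k(\mathbf x).
$$

We identify $\mathbf x$ with the configuration $(x_{k(i)})_{i\in[N]}\in\mathbb R^{Nd}$. The tuple $(\theta_1^*,\dots,\theta_K^*)$ is always a trap. Let $W^*$ be the largest depth. For a set $O$, let $W(O)$ be the largest depth of a trap in $O$, with $W(O)=0$ if there is none.

**Theorem 2.1 (Ergodicity and stationary large deviations).** *For all sufficiently large $\alpha$, system (2.1) has a unique invariant probability measure $\pi_\alpha$. From every initial point, the law of $\boldsymbol\theta_t$ converges to $\pi_\alpha$ exponentially fast in total variation. For every non-empty open set $O\subset\mathbb R^{Nd}$ with no trap on its boundary,*

$$
\lim_{\alpha\to\infty}\frac1\alpha\log\pi_\alpha(O)=W(O)-W^*. \tag{2.2}
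$$

*In particular, if $W^*>0$, then $\pi_\alpha$ concentrates on the deepest traps.*

The next result identifies the time scales of this selection.

**Theorem 2.2 (Lifetime and selection of group consensus).**

*(i) Let $\mathbf x$ be a trap with $W(\mathbf x)>0$, and let $\overline{B_r(\mathbf x)}$ contain no other trap. Let $\tau$ be the exit time from $B_r(\mathbf x)$. Then $\alpha^{-1}\log\tau\to W(\mathbf x)$ in probability, uniformly over $|\boldsymbol\theta_0-\mathbf x|\le\alpha^{-2}$.*

*(ii) Let $0<w\le W^*$, and let $\mathcal T_w$ be the set of traps of depth at least $w$. Uniformly for $\boldsymbol\theta_0$ in bounded sets,*

$$
\lim_{\alpha\to\infty}\ \sup_{t\ge e^{\alpha w}}\mathbb P\big(\operatorname{dist}(\boldsymbol\theta_t,\mathcal T_w)\ge1/\alpha\big)=0 .
$$

It remains to understand the exponents. Set $\kappa=(\lambda_1^2/\sigma_1^2+\lambda_2^2/\sigma_2^2)^{1/2}$.

**Theorem 2.3 (The exponents and their large-population limit).** *Let $H$ be symmetric and invertible, and let $n\in\mathbb N$.*

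*(i) We have $p_n(H)\le2+4\kappa\|H^{-1}\|/\sigma_2$.*

*(ii) If $H\succ0$ and $d\sigma_2^2\|H\|<2\lambda_2$, then $p_n(H)>2$. If $H$ has a negative eigenvalue, then $p_n(H)<1$.*

*(iii) Suppose that*

$$
\gamma:=2\lambda_1-2\lambda_2\|H\|-d\sigma_1^2-d\sigma_2^2\|H\|^2>0. \tag{2.3}
$$

*As $n\to\infty$, we have $p_n(H)\to p_\infty(H)>2$ if $H\succ0$, and $p_n(H)\to0$ otherwise. If $H=hI$ with $h>0$, then*

$$
p_\infty(hI)=\frac{2(\lambda_1+\lambda_2h)}{\sigma_1^2+\sigma_2^2h^2}-d+2 .
$$

**Remark 1.** The parameter condition of [6, Theorem 2.3] is (2.3) with $\|H\|$ replaced by the Lipschitz constant of the gradients. It therefore implies (2.3) at every critical point. Under this condition and for large clusters, $W^*>0$ and the deepest traps consist of local minimizers. By part (i), the lifetime exponent of the global minimizers stays bounded however many agents are used.

### 2.3. Examples

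**Two clusters that abandon their global minimizers.** Define $f_0\in C^1(\mathbb R)$ by $f_0(1)=0$ and

$$
f_0'(u)=\begin{cases}u-1,&u\le7/2,\\ 13-3u,&7/2\le u\le9/2,\\ u-5,&u\ge9/2.\end{cases}
$$

Its critical points are $1$, $13/3$ and $5$. The relevant values are:

| $u$ | $-5$ | $-13/3$ | $-1$ | $1$ | $13/3$ | $5$ |
|---|---|---|---|---|---|---|
| $f_0(u)$ | $18$ | $128/9$ | $2$ | $0$ | $25/6$ | $4$ |

Let $f$ be the convolution of $f_0$ with a narrow even mollifier. It has the same critical points, and its values at $\pm1$ and $\pm5$ are shifted by a common constant. For $\theta=(u,\theta')\in\mathbb R\times\mathbb R^{d-1}$, set

$$
L_1(\theta)=f(u)+\tfrac12|\theta'|^2,\qquad L_2(\theta)=f(-u)+\tfrac12|\theta'|^2 .
$$

Take $N_1=N_2=n$ and parameters satisfying Assumption 1 with $\mu=1$. Then $p:=p_n(I)>2$. The traps are as follows.

- The global minimizers $(e_1,-e_1)$ have depth $2p$.
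- The spurious minimizers $(5e_1,-5e_1)$ have depth $14p$.
- Every other trap contains a saddle point and has depth less than $14$.

Hence, **for every $n$, the measure $\pi_\alpha$ concentrates on the pair of spurious minimizers.** A small neighborhood of the global minimizers has mass $e^{-12p\alpha+o(\alpha)}$. This holds however large $\lambda_1$ is. There is no conflict with the mean-field theory of [6], which lets $N\to\infty$ first and concerns a finite time interval.

**One outside agent can decide the outcome.** The following result applies in particular with $N_2=1$.

**Corollary 2.4.** *Let $L_1$ and the parameters satisfy Assumption 1, and let $L_1$ have non-degenerate critical points with distinct values. Let $x^\dagger$ be any local minimizer of $L_1$ whose Hessian satisfies (2.3). There is a loss $L_2$ with a single critical point $y$ such that Assumptions 1 and 2 hold and, for all large $N_1$ and all $N_2\ge1$, the unique deepest trap is $(x^\dagger,y)$.*

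*Proof.* By Theorem 2.3, there is $\bar p$ with $2<p_n(\mu I)\le\bar p$ for all $n$. Choose $y$ with $L_1(y)>1+\max_{\mathcal C_1}L_1$.

Since $d\ge2$, compactly supported diffeomorphisms of $\mathbb R^d\setminus\{y\}$ act transitively on tuples of distinct points. We can therefore choose one, $\varphi$, such that $L_2(\theta)=\frac\mu2|\varphi(\theta)-y|^2$ equals $1$ at $x^\dagger$ and takes distinct values in $(0,1/\bar p)$ on the rest of $\mathcal C_1$. Both assumptions hold, and $\nabla^2L_2(y)=\mu I$.

For large $N_1$, Theorem 2.3(iii) gives $W(x^\dagger,y)>2$. Every other trap has $W(x,y)\le\bar p\,L_2(x)<1$. ∎

## 3. Exit from a trap

Let $\rho_i=\operatorname{dist}(\theta^i,\mathcal C_{k(i)})$. Uniformly in $\alpha$,

$$
|b_i|\le\kappa s_i,\qquad c_0\rho_i\le s_i\le C(1+|\boldsymbol\theta|), \tag{3.1}
$$

for some $c_0>0$. The first bound is the Cauchy–Schwarz inequality. The lower bound on $s_i$ follows from the non-degeneracy of the critical points and the growth of $\nabla L_k$.

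For a trap $\mathbf x$, set

$$
U(\mathbf x)=B_{1/\alpha}(\mathbf x),\qquad U'(\mathbf x)=\overline{B_{1/\alpha^2}(\mathbf x)} .
$$

In this section $\mathbf x$ is fixed, and we drop it from the notation. For a cluster $k$ and $i\in S_k$, let $z_i=\theta^i-x_k$. Write $Z_k=(z_i)_{i\in S_k}$, and let $\bar z$ be the mean of these vectors. Finally, let $\varepsilon_k=e^{-\alpha g_k}$, $H=\nabla^2L_k(x_k)$ and $p_k^*=p_{N_k}(H)$.

We first quantify the noise that the other clusters supply.

**Lemma 3.1.** *Uniformly on $\overline U$,*

$$
m^k-x_k=\bar z+O(|Z_k|/\alpha)+\xi,\qquad c\varepsilon_k\le|\xi|\le C\varepsilon_k . \tag{3.2}
$$

*Consequently,*

$$
c\varepsilon_k^2\le\sum_{i\in S_k}s_i^2\le C(|Z_k|^2+\varepsilon_k^2). \tag{3.3}
$$

*Proof.* Let $\omega_j=\exp(-\alpha(L_k(\theta^j)-L_k(x_k)))$. For $j\in S_k$ we have $\omega_j=1+O(1/\alpha)$, because $x_k$ is critical. For $j\in S_l$ with $l\ne k$, the number $\omega_j$ is within constant factors of $\exp(-\alpha(L_k(x_l)-L_k(x_k)))$. Therefore

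$$
\sum_{j\in S_k}w_j^kz_j=\bar z+O(|Z_k|/\alpha).
$$

Set $\xi=\sum_{j\notin S_k}w^k_j(\theta^j-x_k)$. By Assumption 2, exactly one index $l$ attains the minimum defining $g_k$. Hence

$$
\xi=\Big(\sum_{j\in S_l}w_j^k\Big)(x_l-x_k)+o(\varepsilon_k),
$$

which proves (3.2) and the upper bound in (3.3). For the lower bound, note that $|\xi|\le|\theta^i-m^k|+C|Z_k|$ for $i\in S_k$, and use (3.1). ∎

**Lemma 3.2.** *Fix $k$ and $p>0$ with $p\neq p_k^*$. There is a $C^2$ function $F$ of $Z_k$, depending on $\alpha$, with the following properties on $\overline U$.*

*(a) If $p<p_k^*$, then $F\ge0$ and*

$$
c|Z_k|^p-C\varepsilon_k^p\le F\le C|Z_k|^p,\qquad \mathcal LF\le-c|Z_k|^p+C\varepsilon_k^p .
$$

*(b) If $p>p_k^*$, then $|F|\le C$ and $\mathcal LF\ge c\varepsilon_k^p$.*

*Proof.* Write $Z=Z_k$, $\varepsilon=\varepsilon_k$ and $Y=Z/\varepsilon$. Let $V_p$ be the homogeneous eigenfunction of $\mathcal A_{N_k}$ from Lemma B.2, with eigenvalue $\Lambda$. Then $\Lambda<0$ in case (a) and $\Lambda>0$ in case (b).

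Let $R_0\geq1$, and suppose that $|Z|\ge R_0\varepsilon$. By (3.2) and the expansion $\nabla L_k(\theta^i)=Hz_i+o(1)|z_i|$, the first-order coefficients of $\mathcal L$ and $\mathcal A_{N_k}$ differ by at most $(o(1)+C/R_0)|Z|$. Their second-order coefficients differ by at most $(o(1)+C/R_0)|Z|^2$. Since $V_p$ is homogeneous, we can fix $R_0$ so that

$$
|\mathcal LV_p-\Lambda V_p|\le\tfrac12|\Lambda|V_p\qquad\text{on }\overline U\cap\{|Y|\ge R_0\}. \tag{3.4}
$$

Also, (3.1) and (3.3) show that for each fixed $\phi\in C^2$,

$$
|\mathcal L[\phi(Y)]|\le C\qquad\text{when $Y$ ranges over a fixed bounded set.} \tag{3.5}
$$

Let $a=\max_{|Y|\le R_0}V_p(Y)$. Choose a convex function $\Phi\in C^2([0,\infty))$ with $\Phi=0$ on $[0,a]$ and $\Phi'=1$ on $[2a,\infty)$. Set

$$
F_0=\varepsilon^p\,\Phi(V_p(Y)).
$$

We call $\{V_p(Y)\le2a\}$ the core. Outside the core, $\mathcal LF_0=\mathcal L[V_p(Z)]$. Inside it, $|\mathcal LF_0|+|Z|^p\le C\varepsilon^p$ by (3.5). Together with (3.4), this proves (a) with $F=F_0$.

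In case (b), convexity of $\Phi$ and (3.4) give $\mathcal LF_0\ge0$ on $\overline U$, and $\mathcal LF_0\ge c\varepsilon^p$ outside the core. To gain positivity in the core, set

$$
\psi(Y)=\sum_{i\in S_k}\big(|Y_i|^2+A|Y_i|^q\big),\qquad q=2+4\kappa/c_0 .
$$

Since $d\ge2$, we have $\mathcal L|z_i|^2=2z_i\cdot b_i+ds_i^2\ge s_i^2-\kappa^2|z_i|^2$. By (3.3) and Lemma B.1, there is $c_1>0$ such that

$$
\mathcal L[\psi(Y)]\ge c_1-\kappa^2|Y|^2+cA|Y|^q\ge c_1/2
$$

for a sufficiently large constant $A$.

Let $\chi(Y)$ be a smooth compactly supported function equal to $1$ near the core. By (3.5), $|\mathcal L[(\chi\psi)(Y)]|\le C$ on $\overline U$. Therefore $F=F_0+c_2\varepsilon^p(\chi\psi)(Y)$ satisfies (b) if $c_2>0$ is small. ∎

**Proposition 3.3.** *Let $\tau$ be the exit time from $U$, and let $\delta>0$.*

*(a) We have $\sup_{\boldsymbol\theta\in U}\mathbb E_{\boldsymbol\theta}\tau\le e^{\alpha(W(\mathbf x)+\delta)}$.*

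*(b) If $W(\mathbf x)>0$, then $\sup_{\boldsymbol\theta\in U'}\mathbb P_{\boldsymbol\theta}(\tau\le e^{\alpha(W(\mathbf x)-\delta)})\to0$.*

*(c) If $W(\mathbf x)>0$, then $\sup_{\boldsymbol\theta\in U}\mathbb E_{\boldsymbol\theta}(\tau\wedge\tau_{U'})\le\alpha^C$.*

*Proof.* (a) Choose $k$ attaining the minimum in $W(\mathbf x)$, and choose $p$ slightly larger than $p_k^*$. Dynkin's formula and Lemma 3.2(b) give $\mathbb E\tau\le C\varepsilon_k^{-p}$.

(b) Choose $q_k\in(0,p_k^*)$ with $q_kg_k>W(\mathbf x)-\delta/2$. At time $\tau$, some cluster has $|Z_k|\ge1/(\alpha\sqrt K)$. Apply Dynkin's formula and Lemma 3.2(a) to each cluster. For an initial point in $U'$, this gives

$$
\mathbb P(\tau\le t)\le C\sum_k\alpha^{q_k}\big(\alpha^{-2q_k}+t\varepsilon_k^{q_k}\big).
$$

The right-hand side tends to zero for $t=e^{\alpha(W(\mathbf x)-\delta)}$.

(c) Fix $0<p<\min_kp_k^*$, and let $G$ be the sum over $k$ of the functions in Lemma 3.2(a). On $U\setminus U'$ we have $0\le G\le C$ and $\mathcal LG\le-c\alpha^{-2p}$. Dynkin's formula concludes the proof. ∎

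## 4. Propagation of noise between clusters

Let $\mathcal V=1+|\boldsymbol\theta|^2$. By Lemma A.1, we can fix $R$ such that $\mathcal L\mathcal V\le-1$ for $|\boldsymbol\theta|\ge R$ and all $\alpha$. We also require that $B_R(0)$ contain every configuration with $\max_i\rho_i\le1$. Define

$$
D=\overline{B_R(0)}\setminus\bigcup_{\mathbf x\text{ trap}}U(\mathbf x),\qquad \mathcal E=\{\boldsymbol\theta:\min_i\rho_i>0\}.
$$

The set $\mathcal E$ is open and dense. It is connected because $d\ge2$.

For closed sets $A$ and $A'$, possibly depending on $\alpha$, write $A\rightsquigarrow A'$ if there are constants $C,T$ such that

$$
\inf_{\boldsymbol\theta\in A}\mathbb P_{\boldsymbol\theta}(\tau_{A'}\le T)\ge e^{-C\alpha^{2/3}}
$$

for large $\alpha$. This relation is transitive by the strong Markov property. We verify it by changing the drift.

**Lemma 4.1.** *Let $\tau\le1$ be a stopping time. Let $v_i$ be progressively measurable processes with $\int_0^\tau\sum_i|v_i|^2/s_i^2\,dt\le\Theta$, where $\Theta$ is deterministic and $0/0=0$. There is a probability measure $\mathbb Q$ under which $d\theta^i=v_i\,dt+s_i\,d\widehat B^i$ up to time $\tau$, with independent Brownian motions $\widehat B^i$. For every event $E$,*

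$$
\mathbb P(E)\ge\mathbb Q(E)^2e^{-2\Theta-2N\kappa^2}.
$$

*Proof.* Set $u_i=\mathbf 1_{[0,\tau]}(v_i-b_i)/s_i$. By (3.1), $\int\sum_i|u_i|^2dt\le2\Theta+2N\kappa^2$. The associated Girsanov density therefore has second moment at most $e^{2\Theta+2N\kappa^2}$. Apply the Cauchy–Schwarz inequality. ∎

We call $\Theta$ the *cost* of $v$.

**Proposition 4.2.** *There are $T$ and $\alpha_0$ with the following property. For each $\boldsymbol\zeta\in\mathcal E$, $t_0\in(0,1]$ and $T'\ge T$, there is $C$ such that*

$$
P_t(\boldsymbol\theta,\cdot)\ge e^{-C\alpha^{2/3}}P_{t_0}(\boldsymbol\zeta,\cdot)\qquad\text{for all }\alpha\ge\alpha_0,\ \boldsymbol\theta\in D,\ t\in[T,T'].
$$

*Proof.* We move the agents away from their critical points one at a time. Fix $r_0\le1/3$ such that distinct points of $\mathcal C$ are at least $10r_0$ apart. Let $M$ bound the norms of all the Hessians, and put

$$
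h=\alpha^{-1/3},\qquad \eta=\exp\big(-(2M+1)\alpha^{1/3}\big).
$$

For $J\subset[N]$ and constants $r\in(0,r_0]$ and $R'$, define

$$
\Omega(J,r,R')=\{|\boldsymbol\theta|\le R',\ \rho_j\ge r\text{ for all }j\in J\},
$$

$$
\Omega^+(J,r,R')=\Omega(J,r,R')\cap\{\max_{i\notin J}\rho_i\ge\eta\}.
$$

In Steps 1–3 the stopped process stays in a bounded set, so all $s_i$ are bounded by (3.1).

**Step 1: A first displacement.** We claim that $D\rightsquigarrow\Omega^+(\emptyset,r_0,R)$.

We may assume that initially $|\theta^i-y_i|<\eta$ for all $i$, with $y_i\in\mathcal C_{k(i)}$. Let $y^{(k)}$ be the unique point of $\{y_1,\dots,y_N\}$ that minimizes $L_k$. If $y_i=y^{(k(i))}$ for all $i$, then $\mathbf y=(y_i)$ is a trap and the initial point lies in $U(\mathbf y)$. This is excluded by the definition of $D$. Hence $y_i\ne y^{(k(i))}$ for some $i$.

Let $\tau$ be the first time that $\max_j\rho_j=\eta$, truncated at $1$. Before $\tau$ we have $m^k=y^{(k)}+o(1)$ for every $k$, so $s_i\ge c$. Apply Lemma 4.1 with $v=0$. The Itô isometry gives

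$$
4\eta^2\ge\mathbb E_{\mathbb Q}|\theta^i_\tau-\theta^i_0|^2\ge c\,\mathbb Q(\tau=1),
$$

and the claim follows.

**Step 2: Amplifying a displacement.** For $J\ne[N]$, we claim that

$$
\Omega^+(J,r,R')\rightsquigarrow\bigcup_{i\notin J}\Omega(J\cup\{i\},r/2,R'+1).
$$

Choose $i\notin J$ with $\rho_i\ge\eta$ initially. We may assume that $\rho_i<r$. Let $z=\theta^i-x$, where $x$ is the point of $\mathcal C_{k(i)}$ nearest to $\theta_0^i$. Let $\tau$ be the first of the following times: a small constant $t_1$, the time when $|z|=r$, and the time when the vector of all other agents has moved by $r/2$.

Take $v_i=\Gamma z$ with $\Gamma=4\log(r/\eta)/t_1$, and take $v_j=0$ for $j\ne i$. Since $s_i\ge c_0|z|$, the cost is $O(\Gamma^2)=O(\alpha^{2/3})$.

Under $\mathbb Q$ the other agents are martingales. We can therefore fix $t_1$, independently of $\alpha$, so that they cause the stopping with probability at most $1/4$. Moreover,

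$$
d\log|z|=\Big(\Gamma+\frac{(d-2)s_i^2}{2|z|^2}\Big)dt+\frac{s_i}{|z|^2}\,z\cdot d\widehat B^i .
$$

Stop additionally when $|z|=1/n$. Taking expectations shows that this happens by time $\tau$ with probability tending to zero as $n\to\infty$. In the limit it also gives $\Gamma\,\mathbb E_{\mathbb Q}\tau\le\log(r/\eta)$. Hence $\mathbb Q(\tau=t_1)\le1/4$, and so $\mathbb Q(|z_\tau|=r)\ge1/2$. Lemma 4.1 proves the claim.

**Step 3: Passing noise to another cluster.** For $\emptyset\ne J\ne[N]$, we claim that there is a constant $R''$ with

$$
\Omega(J,r,R')\rightsquigarrow\Omega^+(J,r/2,R'').
$$

We may assume that initially $\rho_j<\eta$ for all $j\notin J$. Since $K\ge2$, there is an agent $i\notin J$ such that $J\setminus S_k\neq\emptyset$, where $k=k(i)$. We call the agents of $J\setminus S_k$ *messengers*. We send them close to $\theta_k^*$, where cluster $k$ must give them appreciable weight.

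For each messenger $j$, choose a path from $\theta_0^j$ to $\theta_k^*+he_1$ that has bounded length and stays at distance at least $r$ from $\mathcal C_{k(j)}$. Such a path exists because $\theta_k^*\notin\mathcal C_{k(j)}$ and $d\ge2$: take the segment and go around the excluded balls.

Let $t_2=c_2h^2$, with $c_2>0$ to be chosen. Let $\gamma_j(t)$ traverse this path at constant speed during $[0,t_2]$ and then remain still. For all other agents, set $\gamma_j\equiv\theta^j_0$. Take $v=\dot{\boldsymbol\gamma}$ and

$$
\tau=2t_2\wedge\inf\{t:|\boldsymbol\theta_t-\boldsymbol\gamma(t)|=h/2\}\wedge\inf\{t:\max_{j\notin J}\rho_j=\eta\}.
$$

Up to time $\tau$, all agents of $J$ have $\rho_j\ge r/2$. The cost is therefore $O(1/t_2)=O(\alpha^{2/3})$. Under $\mathbb Q$, the stopped process $\boldsymbol\theta-\boldsymbol\gamma$ is a martingale with second moment at most $Ct_2$. For small $c_2$, it reaches norm $h/2$ with probability at most $1/4$.

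It remains to show that $\mathbb Q(\tau=2t_2)\to0$. At times $t_2\le t\le\tau$, each agent is of one of three types.

- A messenger is within $h/2$ of $\theta_k^*+he_1$. Its $L_k$-loss exceeds $\min L_k$ by at most $2Mh^2$, so $w_j^k\ge N^{-1}e^{-2M\alpha^{1/3}}$.
- An agent outside $J$ may be within $\eta$ of $\theta_k^*$.
- Every remaining agent is at distance at least $r/2$ from $\theta_k^*$. Comparison with a messenger gives $w_j^k\le e^{-c\alpha}$.

It follows that $|m^k-\theta_k^*|\le2h$ and

$$
(m^k-\theta_k^*)\cdot e_1\ge\frac{h}{2N}e^{-2M\alpha^{1/3}}-\eta-Ce^{-c\alpha}\ge(\alpha+1)\eta .
$$

Agent $i$ is of the second or third type. In either case $|\theta^i-m^k|\ge\alpha\eta$. Since $v_i=0$, the Itô isometry gives

$$
4\eta^2\ge\mathbb E_{\mathbb Q}|\theta^i_\tau-\theta_0^i|^2\ge\sigma_1^2\alpha^2\eta^2\,t_2\,\mathbb Q(\tau=2t_2).
$$

Hence $\mathbb Q(\tau=2t_2)=O(\alpha^{-4/3})$, which proves the claim.

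**Step 4: Minorization.** Start with Step 1, and then alternate Steps 2 and 3 until $J=[N]$. This shows that $D\rightsquigarrow\mathcal K$ for a compact set $\mathcal K\subset\mathcal E$ independent of $\alpha$. Let $T_1$ be the corresponding time.

By (3.1), on compact subsets of $\mathcal E$ the operator $\mathcal L$ is uniformly elliptic with bounded coefficients, uniformly in $\alpha$. For bounded continuous $f\ge0$, the function $u=P_tf$ is a classical solution of $\partial_tu=\mathcal Lu$ in $(0,\infty)\times\mathcal E$, by interior regularity at fixed $\alpha$.

The Krylov–Safonov inequality [14] bounds the supremum of a non-negative solution on an interior cylinder by a constant times its infimum on a later one. The constant depends only on the geometry, the ellipticity and the bounds on the coefficients. Chaining this inequality in the connected set $\mathcal E$ gives

$$
P_tf(\boldsymbol\theta')\ge c\,P_{t_0}f(\boldsymbol\zeta)\qquad\text{for }\boldsymbol\theta'\in\mathcal K,\ t\in[2,T'],
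$$

with $c$ independent of $\alpha$ and $f$. The strong Markov property at $\tau_{\mathcal K}$ proves the proposition with $T=T_1+2$. ∎

**Corollary 4.3.** *For every fixed non-empty open set $O$,*

$$
P_t(\boldsymbol\theta,O)\ge e^{-C\alpha^{2/3}}\qquad\text{for }\boldsymbol\theta\in D,\ t\in[T,T+1]. \tag{4.1}
$$

*Moreover, $D\rightsquigarrow U'(\mathbf x)$ for every trap $\mathbf x$.*

*Proof.* Choose $\boldsymbol\zeta\in O\cap\mathcal E$. By (3.1), there is $t_0$ with $P_{t_0}(\boldsymbol\zeta,O)\ge1/2$ for all $\alpha$. This gives (4.1).

Now let $Z=\boldsymbol\theta-\mathbf x$, with components $z_i$. Since the gaps are positive, there is a constant $r>0$ such that

$$
c_0|z_i|\le s_i\le C(|Z|+e^{-c\alpha})\qquad\text{when }|Z|\le r .
$$

By (4.1), it suffices to start from $\alpha^{-2}<|Z|\le r/4$. Let $\tau$ be the exit time of $|Z|$ from $(\alpha^{-2},r)$, truncated at $1$. Take $v_i=-\Gamma z_i$ with $\Gamma=\alpha^{1/3}$, at cost $O(\alpha^{2/3})$.

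Before $\tau$ we have $s_i\le C|Z|$, so $e^{\Gamma t}|Z_t|^2$ stopped at $\tau$ is a $\mathbb Q$-supermartingale. Therefore $\mathbb Q(|Z_\tau|=r)\le1/16$ and $\mathbb Q(\tau=1)\le r^2\alpha^4e^{-\Gamma}\to0$. Lemma 4.1 concludes the proof. ∎

## 5. Large time behavior of the particle system

The complement of $D$ is the disjoint union of the sets $U(\mathbf x)$ and the exterior $\{|\boldsymbol\theta|>R\}$. The boundaries of these sets lie in $D$. By the choice of $R$ and Proposition 3.3(a), for every $\delta>0$,

$$
\mathbb E_{\boldsymbol\theta}\tau_D\le\mathcal V(\boldsymbol\theta)\ \text{ if }|\boldsymbol\theta|>R,\qquad \mathbb E_{\boldsymbol\theta}\tau_D\le e^{\alpha(W(\mathbf x)+\delta)}\ \text{ if }\boldsymbol\theta\in U(\mathbf x). \tag{5.1}
$$

*Proof of Theorem 2.1.*

**Step 1: Ergodicity.** We use Harris' theorem in the following form [12]. Suppose that a Markov kernel satisfies $P\mathcal V\le\beta\mathcal V+C'$ with $\beta<1$. Suppose also that $P(\boldsymbol\theta,\cdot)$ dominates a fixed non-zero measure on $\{\mathcal V\le R_1\}$, for some $R_1>2C'/(1-\beta)$. Then $P$ has a unique invariant probability measure, to which it converges geometrically in total variation.

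By Lemma A.1, every $P_t$ satisfies the first condition, and we may take $R_1=3C_*/c_*$ for all $t$. Fix a large $\alpha$. By (5.1), there is $t_1$ such that $\mathbb P_{\boldsymbol\theta}(\tau_D\le t_1)\ge1/2$ on $\{\mathcal V\le R_1\}$. Proposition 4.2 with $T'=T+t_1$ then gives the second condition for $P_{T+t_1}$. The conclusions pass to the semigroup in the usual way.

We now compare all stationary masses with the single number

$$
\varrho=\mathbb P_{\pi_\alpha}(\tau_D\le1).
$$

**Step 2: Upper bounds.** Clearly $\pi_\alpha(D)\le\varrho$. Let $G$ be one of the sets $U(\mathbf x)$ or the exterior. Decompose the event $\{\boldsymbol\theta_n\in G\}$ according to the unit interval that contains the last visit to $D$ before time $n$. Stationarity gives

$$
\pi_\alpha(G)\le\mathbb P_{\pi_\alpha}(\tau_D>n)+\mathbb E_{\pi_\alpha}\Big[\mathbf 1_{\{\tau_D\le1,\ \boldsymbol\theta_1\in G\}}\sum_{j\ge0}\mathbb P_{\boldsymbol\theta_1}(\tau_D>j)\Big].
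$$

The first term vanishes as $n\to\infty$, and the sum is at most $1+\mathbb E_{\boldsymbol\theta_1}\tau_D$. By Lemma A.1 and the strong Markov property,

$$
\mathbb E_{\pi_\alpha}[\mathbf 1_{\{\tau_D\le1\}}\mathcal V(\boldsymbol\theta_1)]\le C\varrho .
$$

Using (5.1), we obtain

$$
\pi_\alpha\big(D\cup\{|\boldsymbol\theta|>R\}\big)\le C\varrho,\qquad \pi_\alpha(U(\mathbf x))\le\varrho\,e^{\alpha W(\mathbf x)+o(\alpha)}. \tag{5.2}
$$

**Step 3: Lower bounds.** Apply (4.1) at time $\tau_D$ and evaluate the stationary process at time $T+1$. For every non-empty open set $O$, this gives

$$
\pi_\alpha(O)\ge\varrho\,e^{-C\alpha^{2/3}}. \tag{5.3}
$$

Next, let $0<\delta<W(\mathbf x)$ and $t=e^{\alpha(W(\mathbf x)-\delta)}$. Let $T_2$ be the time in the relation $D\rightsquigarrow U'(\mathbf x)$, and set $a_j=j(T_2+2)$. For $a_{j+1}\le t$, let $E_j$ be the event that the process visits $D$ during $[a_j,a_j+1]$ and lies in $U(\mathbf x)$ throughout $[a_{j+1},t]$.

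These events are disjoint, and each implies $\boldsymbol\theta_t\in U(\mathbf x)$. By Corollary 4.3 and Proposition 3.3(b), each has stationary probability at least $\frac12\varrho\,e^{-C\alpha^{2/3}}$. There are at least $ct$ of them. Since $\delta$ is arbitrary,

$$
\pi_\alpha(U(\mathbf x))\ge\varrho\,e^{\alpha W(\mathbf x)-o(\alpha)}\qquad\text{if }W(\mathbf x)>0. \tag{5.4}
$$

**Step 4: Normalization.** If no trap lies on $\partial O$, then for large $\alpha$ each $U(\mathbf x)$ is either contained in $O$ or disjoint from it. By (5.2)–(5.4),

$$
\pi_\alpha(O)=\varrho\,e^{\alpha W(O)+o(\alpha)}.
$$

Taking $O=\mathbb R^{Nd}$ gives $\varrho=e^{-\alpha W^*+o(\alpha)}$. This proves (2.2). ∎

*Proof of Theorem 2.2.* We begin with a general bound. Suppose that $D\rightsquigarrow A$ and that $\mathbb E_{\boldsymbol\theta}\tau_{A\cup D}\le\mathcal V(\boldsymbol\theta)+e^{\alpha a}$ for all $\boldsymbol\theta$, where $a>0$. Then

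$$
\mathbb E_{\boldsymbol\theta}\tau_A\le\mathcal V(\boldsymbol\theta)+e^{\alpha a+o(\alpha)}. \tag{5.5}
$$

To see this, wait until $\tau_{A\cup D}$ and then perform repeated trials. In each trial, the process starts in $D$, runs for the fixed time in the relation $D\rightsquigarrow A$, and then continues until it is in $A\cup D$. By Lemma A.1, a trial has conditional mean duration at most $C+e^{\alpha a}$. It hits $A$ with conditional probability at least $e^{-C\alpha^{2/3}}$. Summing over the trials gives (5.5).

(i) The lower bound on $\tau$ follows from Proposition 3.3(b). For the upper bound, take $A=\mathbb R^{Nd}\setminus B_r(\mathbf x)$. By (4.1) and (5.1), the bound (5.5) applies with any $a>W(\mathbf x)$. Markov's inequality concludes the proof of (i).

(ii) Choose $0<a<a'<w$ such that all traps outside $\mathcal T_w$ have depth less than $a$. Set

$$
A=\bigcup_{\mathbf x\in\mathcal T_w}U'(\mathbf x),\qquad G=\bigcup_{\mathbf x\in\mathcal T_w}U(\mathbf x).
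$$

The hypotheses of (5.5) hold by Corollary 4.3, (5.1) and Proposition 3.3(c).

Let $t_\alpha=e^{\alpha a'}$. By (5.5), the process hits $A$ before time $t_\alpha$, except with probability $o(1)\mathcal V(\boldsymbol\theta)$. By Proposition 3.3(b), it then stays in $G$ for a further time $t_\alpha$, except with probability $o(1)$. Therefore

$$
P_{t_\alpha}(\boldsymbol\theta,G^c)\le o(1)\,\mathcal V(\boldsymbol\theta)\qquad\text{uniformly in }\boldsymbol\theta\in\mathbb R^{Nd}.
$$

For $t\ge e^{\alpha w}$, apply this bound at time $t-t_\alpha$ and use Lemma A.1. ∎

## 6. Large-population limit of the exponents

*Proof of Theorem 2.3.* Part (i) is contained in Lemma B.2(c). For the other parts we construct test functions and use the comparison principle of Lemma B.2(b). In this proof, constants are independent of $n$.

Let $Q=\frac1n\sum_i|z_i|^2$, and let $h_0$ be the smallest eigenvalue of $H$. Direct computation gives

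$$
\mathcal A_nQ=-(2\lambda_1-d\sigma_1^2)(Q-|\bar z|^2)+\frac1n\sum_i\big(d\sigma_2^2|Hz_i|^2-2\lambda_2z_i\cdot Hz_i\big). \tag{6.1}
$$

The mean $\bar z$ has drift $-\lambda_2H\bar z$ and isotropic noise of variance at most $CQ/n$. Since $|\bar z|^2\le Q$, for each $p\ge2$ we have

$$
\mathcal A_n|\bar z|^p\le-p\lambda_2h_0|\bar z|^p+\frac Cn Q^{p/2}. \tag{6.2}
$$

**Part (ii).** If $H\succ0$ and $d\sigma_2^2\|H\|<2\lambda_2$, then (6.1) gives $\mathcal A_nQ\le-cQ$. Hence $\Lambda_n(2)<0$ and $p_n(H)>2$.

If $h_0<0$, let $e$ be a corresponding eigenvector, and put $a=-\lambda_2h_0>0$. Then $\mathcal A_n(e\cdot\bar z)=a\,e\cdot\bar z$, so

$$
\Lambda_n(1)\ge a. \tag{6.3}
$$

In particular, $p_n(H)<1$.

**Part (iii), case $h_0<0$.** By (6.1), $\mathcal A_nQ\le-\gamma Q+2\lambda_1|\bar z|^2$. Let $C$ be the constant in (6.2) for $p=2$, and set $V=|\bar z|^2+\frac{C}{\gamma n}Q$. Then $\mathcal A_nV\le(2a+C'/n)V$, so $\Lambda_n(2)\le2a+C'/n$. For $0<p<1$, convexity and (6.3) give

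$$
\Lambda_n(p)\ge(2-p)\Lambda_n(1)-(1-p)\Lambda_n(2)\ge pa-C'/n .
$$

Thus $p_n(H)\to0$.

**Part (iii), case $h_0>0$.** Since $\mathcal A_\infty|z|^2\le-\gamma|z|^2$, we have $p_\infty(H)>2$. Fix $p>2$ with $p\ne p_\infty(H)$, and write $\Lambda=\Lambda_\infty(p)\neq0$. Let $v$ be the corresponding eigenfunction of $\mathcal A_\infty$. It belongs to $C^2(\mathbb R^d)$ because $p>2$. Set $S=\frac1n\sum_iv(z_i)$, so that $Q^{p/2}\le CS$. By Young's inequality,

$$
|\mathcal A_nS-\Lambda S|\le\frac Cn\sum_i\big(|z_i|^{p-1}|\bar z|+|z_i|^{p-2}|\bar z|^2\big)\le\tfrac12|\Lambda|S+C_1|\bar z|^p .
$$

Put $A=(C_1+1)/(p\lambda_2h_0)$. If $\Lambda<0$, then (6.2) gives, for large $n$,

$$
\mathcal A_n(S+A|\bar z|^p)\le(\Lambda/2+C/n)S-|\bar z|^p\le-c\,(S+A|\bar z|^p).
$$

If $\Lambda>0$, it gives, for large $n$,

$$
\mathcal A_n(S-A|\bar z|^p)\ge(\Lambda/2-C/n)S\ge c\,(S-A|\bar z|^p).
$$

The last test function is positive whenever $\bar z=0$ and $Z\neq0$. In both cases, $\Lambda_n(p)$ has the sign of $\Lambda_\infty(p)$ for large $n$. Hence $p_n(H)\to p_\infty(H)$.

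Finally, for $H=hI$ the eigenfunction is $|z|^p$, and

$$
\Lambda_\infty(p)=p\Big[-(\lambda_1+\lambda_2h)+\tfrac12(p+d-2)(\sigma_1^2+\sigma_2^2h^2)\Big].
$$

Its positive zero is the stated value. ∎

## 7. Conclusions

The clusters in FedCBO supply one another with exponentially small noise, and this is enough to erase the initial condition. The resulting annealing maximizes the depth $W$. This quantity rewards a model for having low loss in its own cluster, and also for having high loss in the others. Global optimization by FedCBO can therefore be transient for every finite population.

Our results concern the stochastic system (2.1) as $\alpha\to\infty$ with the population fixed. They do not cover the implemented algorithm of [6], which omits the noise terms. They also leave open how mass is divided among traps of equal depth, and what happens when $N$ grows with $\alpha$.

## Appendix A. A moment estimate uniform in the temperature

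**Lemma A.1.** *There are $c_*,C_*>0$, independent of $\alpha$, such that $\mathcal V=1+|\boldsymbol\theta|^2$ satisfies $\mathcal L\mathcal V\le-c_*\mathcal V+C_*$. Consequently,*

$$
P_t\mathcal V\le e^{-c_*t}\mathcal V+\frac{C_*}{c_*}(1-e^{-c_*t}).
$$

*Proof.* The weight $w_j^k$ decreases with $L_k(\theta^j)$. By Chebyshev's sum inequality,

$$
\sum_jw_j^kL_k(\theta^j)\le\frac1N\sum_jL_k(\theta^j).
$$

Since $|\ell_k(\theta)|\le C(1+|\theta|)$, Jensen's inequality gives

$$
|m^k|^2\le\sum_jw_j^k|\theta^j|^2\le\frac1N|\boldsymbol\theta|^2+C(1+|\boldsymbol\theta|). \tag{A.1}
$$

For $i\in S_k$, use the identity $-2\theta\cdot(\theta-m)=|m|^2-|\theta|^2-|\theta-m|^2$ and the bound $d\sigma_1^2\le\lambda_1$. They give

$$
\mathcal L|\theta^i|^2\le\lambda_1(|m^k|^2-|\theta^i|^2)-\mu(2\lambda_2-d\sigma_2^2\mu)|\theta^i|^2+C(1+|\theta^i|).
$$

Sum over $i$, use (A.1), and absorb the linear terms. The bound on $P_t\mathcal V$ follows from Itô's formula. ∎

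## Appendix B. Auxiliary lemmas for the linearized system

**Lemma B.1.** *Let $z,b\in\mathbb R^d$ and $s\ge0$ satisfy $|b|\le\kappa s$ and $s\ge c_0|z|$, for some $c_0>0$. For $q=2+4\kappa/c_0$,*

$$
\big(b\cdot\nabla+\tfrac12s^2\Delta\big)|z|^q\ge q\kappa c_0|z|^q .
$$

*Proof.* The left-hand side equals $q|z|^{q-2}\big(z\cdot b+\frac{q+d-2}{2}s^2\big)$. Since $|z\cdot b|\le\kappa s^2/c_0$, the expression in parentheses is at least $\kappa s^2/c_0\ge\kappa c_0|z|^2$. ∎

**Lemma B.2.** *Let $H$ be symmetric and invertible, and let $n\in\mathbb N\cup\{\infty\}$.*

*(a) The limit $\Lambda_n(p)$ exists and is independent of $Z_0\ne0$. It is convex and analytic in $p$. For each $p$ there is a function $V_p$, smooth and positive away from the origin and positively homogeneous of degree $p$, such that $\mathcal A_nV_p=\Lambda_n(p)V_p$ there.*

*(b) Let $V$ be $C^2$ away from the origin and positively homogeneous of degree $p$. If $V>0$ and $\mathcal A_nV\le\beta V$, then $\Lambda_n(p)\le\beta$. If $V$ is positive somewhere and $\mathcal A_nV\ge\beta V$, then $\Lambda_n(p)\ge\beta$.*

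*(c) We have $p_n(H)\le2+4\kappa\|H^{-1}\|/\sigma_2$. Moreover, $\Lambda_n<0$ on $(0,p_n(H))$ and $\Lambda_n>0$ on $(p_n(H),\infty)$.*

*Proof.* (a) By [1], these conclusions hold for any linear stochastic differential equation whose vector fields, projected onto the sphere, satisfy the Lie algebra rank condition at every point. It suffices that the noise fields generate all linear vector fields.

Expanding the squared norms in coordinates shows that $\mathcal A_n$ generates a linear Itô equation with noise fields

$$
\sigma_1(z_i-\bar z)_a\,\partial_{i,b},\qquad \sigma_2(Hz_i)_a\,\partial_{i,b}\qquad(i\in[n],\ a,b\in[d]).
$$

Since $H$ is invertible, the second family spans all the fields $z_{i,a}\partial_{i,b}$. For $n\ge2$, the first family then supplies $\sum_{j\ne i}z_{j,a}\partial_{i,b}$. For $j\ne i$, the bracket of $z_{j,a}\partial_{j,a}$ with this field is $z_{j,a}\partial_{i,b}$. Thus all linear fields are generated. For $\mathcal A_\infty$, the second family already suffices.

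(b) In the first case let $t=\min V/V_p$. The function $V-tV_p$ is non-negative and vanishes at some $Z_0\ne0$. Hence

$$
0\le\mathcal A_n(V-tV_p)(Z_0)\le(\beta-\Lambda_n(p))V(Z_0).
$$

In the second case, apply the same argument to $tV_p-V$ with $t=\max V/V_p>0$.

(c) The coefficients of $\mathcal A_n$ satisfy the hypotheses of Lemma B.1 with $c_0=\sigma_2/\|H^{-1}\|$. Applying (b) to $\sum_i|z_i|^q$ gives $\Lambda_n(q)>0$ for $q=2+4\kappa\|H^{-1}\|/\sigma_2$. The claims follow because $\Lambda_n$ is convex and analytic with $\Lambda_n(0)=0$. ∎
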